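# A short proof of existence and uniqueness for backward SPDEs with reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence and uniqueness theorem of Øksendal, Sulem and Zhang for reflected backward stochastic partial differential equations. The setting is a bounded regular domain with zero boundary values, a Brownian filtration, square integrable data, a Lipschitz driver, and a deterministic barrier whose time derivative and Laplacian are square integrable. A solution exists exactly when the barrier is compatible with the terminal and boundary values. Instead of adding a penalty to the driver, we truncate it from below. The approximate solutions then lie above the barrier and miss the Skorokhod condition by $O(1/n)$. One energy inequality gives both their boundedness and their convergence.

**Keywords:** Backward SPDEs (BSPDEs), reflected BSPDEs, obstacle problem, weak maximum principle.

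**MSC(2020):** Primary 60H15; Secondary 35R60, 35K85.

## 1 Introduction

Singular control problems for SPDEs, such as the optimal harvesting of a population spread over a region $D$, lead to adjoint equations with reflection [ØSZ]. The model equation is

$$
\begin{aligned}
&du=-\tfrac12\Delta u\,dt-b(t,u,Z)\,dt-\eta(dt,x)+Z\,dB_t,\qquad u(T)=\phi,\quad u|_{\partial D}=0,\\
&u\ge L,\qquad \int_0^T\!\!\int_D (u-L)\,\eta(dt,x)\,dx=0,
\end{aligned}\tag{1.1}
$$

where $\eta$ is increasing in $t$. The main existence and uniqueness result of [ØSZ], Theorem 3.2, solves (1.1) on a bounded regular domain when $b$ is Lipschitz and $\phi$, $L'=\partial_tL$ and $\Delta L$ are square integrable. It tacitly requires a Brownian filtration, square integrability of $b(\cdot,0,0)$, and compatibility of $L$ with the terminal and boundary values. Our purpose is to prove this theorem by a simpler argument.

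The proof in [ØSZ] adds the penalty $n(u-L)^-$ to $b$. The approximations may fall below the barrier, and the work lies in controlling how far. This takes uniform a priori bounds (Lemma 3.3 there), a sharp estimate of the violation through Itô's formula for smooth approximations of $(r^-)^2$ (Lemma 3.4), and a Cauchy estimate (Lemma 3.5). Uniqueness takes a fourth Itô computation.

We put $h=L'+\frac12\Delta L$ and replace $b$ by

$$\max\{\,b(t,u,Z),\ -h-n(u-L)\,\}.\tag{1.2}$$

The equation for $u-L$ now has a source term at least $-n(u-L)$. So $u-L$ may decay, but it cannot change sign, and there is no violation to estimate. Elementary algebra shows that the amount $k^n$ added to $b$ satisfies

$$0\le k^n\le |b+h|,\qquad (u^n-L)\,k^n\le \frac{(b+h)^2}{4n}.$$

The proof needs only these inequalities, a weak maximum principle for the linear heat operator, and one application of Itô's formula to the square of the norm.

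Several papers treat equations like (1.1). Agram, Hilbert and Øksendal [AHØ] allow space-mean drivers and rely on the penalty estimate of [ØSZ]. Tang and Yang [TY] consider two barriers in the whole space. Qiu and Wei [QW] handle quasilinear equations and much rougher barriers, using penalisation and parabolic potential theory. We do not recover these wider theories.

Approximation from the admissible side is an old idea for deterministic obstacle problems, where it is known as bounded penalisation [Ro]. The closest precedent for (1.2) is the feasible approximation of Ito and Kunisch [IK], whose multiplier is $(\bar\lambda-n(u-L))^+$ for a fixed function $\bar\lambda$. For related regularisations of finite dimensional reflected BSDEs, see [BCEF], [HZ]. In (1.2) the shift $\bar\lambda=-(b(t,u,Z)+h)$ depends on the solution. This removes $b$, and with it $Z$, from the proof that $u^n\ge L$, so no nonlinear comparison theorem is needed. The bound we obtain on the density of $\eta$ is of the known Lewy–Stampacchia type; see [Ro], [EKPPQ], [STVZ].

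Section 2 fixes the setting and proves the maximum principle. Section 3 states and proves the theorem.

## 2 A maximum principle for backward SPDEs

Let $D\subset\mathbb R^d$ be a bounded domain that is regular for the Dirichlet problem, for example a Lipschitz domain. Put $K=L^2(D)$ and $V=W^{1,2}_0(D)$, with $\|v\|_V^2=|v|_K^2+|\nabla v|_K^2$. Let $B$ be an $m$-dimensional Brownian motion and $(\mathcal F_t)$ its augmented filtration.

For a Hilbert space $X$, let $\mathcal H(X)$ be the space of progressively measurable elements of $L^2(\Omega\times(0,T);X)$. We write $\|\cdot\|$ for the norm of $\mathcal H(K)$ or $\mathcal H(K^m)$, and $\langle\cdot,\cdot\rangle$ for the inner product in $L^2(D)$ or the pairing of $V$ with $V^*$.

A process $\eta$ is called *increasing* if it is adapted, continuous in $K$, nondecreasing in $t$, and $\eta(0)=0$. Let $y\ge0$ be a process with continuous paths in $L^2_{loc}(D)$. Since $y(t)$ is defined only for a.e. $x$, the Skorokhod condition needs an interpretation. We write $y\,d\eta=0$ if

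$$\sum_i y(t_i,x)\big(\eta(t_{i+1},x)-\eta(t_i,x)\big)\longrightarrow0\quad\text{in }P\otimes dx\text{-measure}\tag{2.1}$$

as the mesh of the deterministic partition $(t_i)$ of $[0,T]$ tends to zero.

This follows from $\int\!\!\int y\,\eta(dt,x)dx=0$, whether that is read as a Riemann–Stieltjes integral of $K$-valued functions or as a Stieltjes integral for each $x$ with $y(\cdot,x)$ continuous. It also holds if

$$\eta(t)=\int_0^tk\,ds,\qquad 0\le k\in\mathcal H(K),\qquad yk=0\ \text{ a.e.}\tag{2.2}$$

Indeed, the sum then equals $\sum_i\int_{t_i}^{t_{i+1}}(y(t_i)-y(s))k(s)\,ds$, which tends to zero in $L^1_{loc}(D)$ a.s. Our solution will satisfy (2.2), which is unambiguous, and uniqueness will hold under (2.1) alone.

The next lemma says that a subsolution which is pushed up only where it is nonpositive stays nonpositive. Its proof combines classical devices: convexity with time averaging, as in [AL], and a Caccioppoli estimate.

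**Lemma 2.1 (Weak maximum principle).** *Let $w$ be adapted with continuous paths in $L^2_{loc}(D)$, let $z\in\mathcal H(K^m)$, and let $\eta$ be increasing. Assume that $w\in\mathcal H(W^{1,2}(D'))$ and $E\int_{D'}\eta(T)\,dx<\infty$ for all open $D'\Subset D$. Suppose that a.s., as distributions on $D$,*

$$w(s)-w(t)\le\int_s^t\tfrac12\Delta w\,dr+\eta(t)-\eta(s)-\int_s^tz\,dB,\qquad s\le t.\tag{2.3}$$

*If $w(T)\le0$, $w\le\bar w$ for some $\bar w\in\mathcal H(V)$, and $w^+d\eta=0$, then a.s. $w(t)\le0$ for all $t$.*

**Proof.** Let $\theta(r)=r^+/(1+r^+)$ and let $\Phi(r)=\int_0^r\theta$, a convex function. For a Lipschitz function $0\le\chi\le1$ with compact support in $D$, put

$$M(s)=E\int_D\chi^2\Phi(w(s))\,dx,\qquad \psi(s)=\chi^2\theta(w(s)),\qquad s_\varepsilon=(s+\varepsilon)\wedge T.$$

Use $\Phi(a)-\Phi(c)\le\theta(a)(a-c)$ and test (2.3) on $[s,s_\varepsilon]$ with $\psi(s)\ge0$. As $\psi(s)$ is bounded and $\mathcal F_s$-measurable, the stochastic integral contributes zero in expectation. Thus, for a.e. $s$,

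$$M(s)-M(s_\varepsilon)\le-\tfrac12E\int_s^{s_\varepsilon}\langle\nabla\psi(s),\nabla w(r)\rangle\,dr+E\langle\psi(s),\eta(s_\varepsilon)-\eta(s)\rangle.$$

Integrate over $s\in(t,T)$, divide by $\varepsilon$, and let $\varepsilon\to0$.

Since $M(T)=0$, the left side becomes $\varepsilon^{-1}\int_t^{t+\varepsilon}M$, whose lower limit is at least $M(t)$ by Fatou's lemma. The time averages of $\nabla w$ converge in $L^2$ on the support of $\chi$. The last term is at most the average, over shifts of a grid of step $\varepsilon$, of

$$E\int_D\chi^2\sum_i\theta(w(t_i))\big(\eta(t_{i+1})-\eta(t_i)\big)dx.$$

These sums are bounded by $\eta(T)$ and tend to zero in measure, because $\theta(w)\le w^+$. So the last term vanishes in the limit, by dominated convergence. Finally, with $q=\nabla w^+/(1+w^+)$,

$$\nabla\psi\cdot\nabla w=\chi^2|q|^2+2\chi w^+q\cdot\nabla\chi\ge-(w^+)^2|\nabla\chi|^2.$$

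We conclude that

$$E\int_D\chi^2\Phi(w(t))\,dx\le\tfrac12\|\bar w\nabla\chi\|^2.\tag{2.4}$$

It remains to let $\chi$ increase to $1$. Since $D$ is regular, there is $\rho\in C^\infty(D)\cap C(\overline D)$ with $\Delta\rho=-1$ and $\rho|_{\partial D}=0$, and $\rho>0$ in $D$. For $v\in C_c^\infty(D)$, expanding $\int_D\nabla\rho\cdot\nabla(v^2/\rho)\,dx\ge0$ gives Hardy's inequality $|v\nabla\rho/\rho|_K\le2|\nabla v|_K$, which extends to $V$.

The cutoffs $\chi_j=(j\rho-1)^+\wedge1$ increase to $1$ and satisfy $|\nabla\chi_j|\le2|\nabla\rho/\rho|\,1_{\{\rho<2/j\}}$. Hence $\|\bar w\nabla\chi_j\|\to0$, and (2.4) gives $w(t)\le0$ a.s. for each $t$. Continuity of the paths completes the proof. □

## 3 Existence and uniqueness for reflected backward SPDEs

We make the following assumptions.

**(A1)** $\phi\in L^2(\Omega,\mathcal F_T;K)$.

**(A2)** $b:\Omega\times[0,T]\times K\times K^m\to K$ is progressively measurable, $b(\cdot,0,0)\in\mathcal H(K)$, and
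$$|b(t,u_1,z_1)-b(t,u_2,z_2)|_K\le C_b\big(|u_1-u_2|_K+|z_1-z_2|_{K^m}\big).$$

**(A3)** $L$ is deterministic and $L(t)=L(T)-\int_t^TL'\,ds$, with $L(T)\in L^2_{loc}(D)$. Both $L'$ and the distribution $\Delta L$ belong to $L^2((0,T)\times D)$.

Assumption (A2) includes the pointwise Lipschitz drivers of [ØSZ], and (A3) includes their barriers (see Remark 3.5). By interior elliptic regularity, $L\in L^2(0,T;W^{1,2}(D'))$ for all open $D'\Subset D$.

A *solution* of (1.1) is a progressively measurable triple $(u,Z,\eta)$ such that

(i) $u\in\mathcal H(V)$ has continuous paths in $K$, and $Z\in\mathcal H(K^m)$;

(ii) $\eta$ is increasing;

(iii) a.s., for all $t$, the following holds in $V^*$:
$$u(t)=\phi+\int_t^T\big(\tfrac12\Delta u+b(s,u,Z)\big)ds-\int_t^TZ\,dB+\eta(T)-\eta(t);$$

(iv) a.s., $u(t)\ge L(t)$ for all $t$;

(v) $(u-L)\,d\eta=0$.

The boundary condition, listed separately as (vi) in [ØSZ], is contained in (i), which forces the boundary values to be zero.

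**Theorem 3.1.** *Assume (A1)–(A3). Equation (1.1) has a solution if and only if*

$$\phi\ge L(T)\ \text{ a.s.},\qquad L\le\ell\ \text{ for some }\ell\in L^2(0,T;V).\tag{3.1}$$

*The solution is unique. Moreover, $\eta(t)=\int_0^tk\,ds$ with $k\in\mathcal H(K)$, and*

$$(u-L)k=0,\qquad 0\le k\le\big(b(t,u,Z)+L'+\tfrac12\Delta L\big)^-\quad\text{a.e.}$$

Condition (3.1) is necessary: use (iv) and take $\ell=E[u]$. It is not printed in [ØSZ, Theorem 3.2], but the proof there uses its first half to reach (3.43), and a stronger form of its second half at the start of Lemma 3.3. We assume (3.1) from now on.

We quote two standard results about equations *without* reflection. Both are also used in [ØSZ].

**(F1)** [ØPZ] If $\phi$ satisfies (A1) and $b$ satisfies (A2), there is a unique pair $(u,Z)$ satisfying (i) and (iii) with $\eta=0$.

**(F2)** [PR, Theorem 4.2.5] Let $X(t)=X_0+\int_0^tY\,ds+\int_0^tz\,dB$, with $X_0\in K$, $Y\in\mathcal H(V^*)$ and $z\in\mathcal H(K^m)$. If $X$ agrees $P\otimes dt$-a.e. with an element of $\mathcal H(V)$, then $X$ is continuous in $K$, $E\sup_t|X(t)|_K^2<\infty$, and
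$$d|X|_K^2=\big(2\langle X,Y\rangle+|z|_{K^m}^2\big)dt+2\langle X,z\,dB\rangle.$$

Call $(u,Z,k)$ a *supersolution* if $0\le k\in\mathcal H(K)$ and (i)–(iv) hold with $\eta(t)=\int_0^tk\,ds$. Its *gap* is

$$G=E\int_0^T\!\!\int_D(u-L)\,k\,dx\,dt.$$

A supersolution with zero gap is a solution, by (2.2). Note that $u(0)$ is deterministic, since $\mathcal F_0$ is trivial.

**Lemma 3.2.** *There is a constant $C=C(C_b,T)$ such that any two supersolutions, with gaps $G_1$ and $G_2$, satisfy*

$$|u_1(0)-u_2(0)|_K^2+\|u_1-u_2\|_{\mathcal H(V)}^2+\|Z_1-Z_2\|^2\le C(G_1+G_2).\tag{3.2}$$

**Proof.** Put $w=u_1-u_2$, $z=Z_1-Z_2$ and $b_i=b(t,u_i,Z_i)$. Since $w(T)=0$, (F2) gives

$$|w(0)|_K^2+E\int_0^Te^{\beta t}\big(\beta|w|_K^2+|\nabla w|_K^2+|z|_{K^m}^2\big)dt=2E\int_0^Te^{\beta t}\langle w,\,b_1-b_2+k_1-k_2\rangle\,dt.$$

By (A2),
$$2\langle w,b_1-b_2\rangle\le(2C_b+2C_b^2)|w|_K^2+\tfrac12|z|_{K^m}^2.$$
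Since $u_i-L\ge0$ and $k_i\ge0$,
$$w(k_1-k_2)\le(u_1-L)k_1+(u_2-L)k_2.$$
Taking $\beta=1+2C_b+2C_b^2$ gives (3.2) with $C=4e^{\beta T}$. □

We now introduce the approximating equations. With $h=L'+\frac12\Delta L$, define, pointwise in $x$,

$$b^n(t,u,z)=\max\{\,b(t,u,z),\ -h(t)-n(u-L(t))\,\}.$$

This driver has Lipschitz constant $C_b+n$. Also $b^n(\cdot,0,0)\in\mathcal H(K)$, because it lies between $b(\cdot,0,0)$ and $\max\{b(\cdot,0,0),-h+n\ell\}$.

Let $(u^n,Z^n)$ be the solution given by (F1) for the data $(\phi,b^n)$. Put

$$f^n=b(t,u^n,Z^n)+h,\qquad k^n=(b^n-b)(t,u^n,Z^n)=\big(-f^n-n(u^n-L)\big)^+.$$

**Lemma 3.3.** *The triple $(u^n,Z^n,k^n)$ is a supersolution, and its gap $G^n$ and density $k^n$ satisfy*

$$G^n\le\frac{\|f^n\|^2}{4n},\qquad 0\le k^n\le(f^n)^-.\tag{3.3}$$

**Proof.** Properties (i)–(iii) hold by construction. The process $w=L-u^n$ satisfies

$$w(s)-w(t)=\int_s^t\big(\tfrac12\Delta w-g\big)dr+\int_s^tZ^n\,dB,\qquad g=\max\{f^n,nw\}\in\mathcal H(K).\tag{3.4}$$

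Where $w>0$ we have $g>0$, so $w^+g^-=0$. Also $w(T)\le0$ and $w\le\ell-u^n$. Lemma 2.1, with $\eta(t)=\int_0^tg^-ds$, gives $w\le0$. This is (iv).

Now (3.3) follows from the formula for $k^n$ and the inequality $r(a-nr)^+\le a^2/(4n)$ for $r\ge0$. □

**Proof of Theorem 3.1.** *Existence.* Compare the $n$-th supersolution with the first. By (A2), (3.2) and (3.3), there is a constant $C_1$ independent of $n$ such that

$$\|f^n-f^1\|\le C_1\big(n^{-1/2}\|f^n\|+\|f^1\|\big).$$

Hence $\|f^n\|\le2(1+C_1)\|f^1\|$ for $n\ge4C_1^2$. By (3.3), $G^n=O(1/n)$ and $(k^n)$ is bounded in $\mathcal H(K)$.

By (3.2) again, $(u^n(0),u^n,Z^n)$ converges in $K\times\mathcal H(V)\times\mathcal H(K^m)$, say to $(u_0,u,Z)$. Then $f^n\to f:=b(t,u,Z)+h$ in $\mathcal H(K)$. Along a subsequence, $k^n$ converges weakly in $\mathcal H(K)$ to some $k$. The inequalities pass to the limit, so $u\ge L$ and $0\le k\le f^-$ a.e.

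Consider the process

$$X(t)=u_0-\int_0^t\big(\tfrac12\Delta u+b(s,u,Z)+k\big)ds+\int_0^tZ\,dB.$$

Bounded linear maps preserve weak convergence. Therefore $u^n\to X$ weakly in $\mathcal H(V^*)$, and $\phi=u^n(T)\to X(T)$ weakly in $L^2(\Omega;V^*)$. Thus $X=u$ a.e. and $X(T)=\phi$. By (F2), $X$ is a $K$-continuous version of $u$. With this version, (i)–(iv) hold for $\eta(t)=\int_0^tk\,ds$.

Finally, $(u^n-L)\wedge1\to(u-L)\wedge1$ strongly in $\mathcal H(K)$, so along the subsequence

$$E\int_0^T\!\langle(u-L)\wedge1,k\rangle\,dt=\lim_n E\int_0^T\!\langle(u^n-L)\wedge1,k^n\rangle\,dt\le\lim_nG^n=0.$$

Hence $(u-L)k=0$ a.e. We have constructed a solution with all the stated properties.

*Uniqueness.* By Lemma 3.2 there is only one supersolution with zero gap. It therefore suffices to show that every solution $(\tilde u,\tilde Z,\tilde\eta)$ is of this kind.

Let $(u,Z,\eta)$ be the solution constructed above for the fixed driver $\tilde b(t)=b(t,\tilde u(t),\tilde Z(t))$, which satisfies (A2). Then $w=\tilde u-u$ satisfies (2.3) with increasing process $\tilde\eta$ and $z=\tilde Z-Z$. We have $w\in\mathcal H(V)$ and $w(T)=0$. Since $w^+\le\tilde u-L$, we also have $w^+d\tilde\eta=0$. Testing (iii) at $t=0$ with nonnegative functions in $C_c^\infty(D)$ gives the required local integrability of $\tilde\eta(T)$.

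Lemma 2.1 yields $\tilde u\le u$, and the same argument with the roles exchanged yields $u\le\tilde u$. Consequently

$$\tilde\eta(t)-\eta(t)=\int_0^t(\tilde Z-Z)\,dB.$$

Tested against any element of $C_c^\infty(D)$, this is a continuous martingale of finite variation starting at zero, so it vanishes. Thus $(\tilde u,\tilde Z,\tilde\eta)=(u,Z,\eta)$. In particular $\tilde\eta$ has a density $k\in\mathcal H(K)$ with $(\tilde u-L)k=0$, as required. □

**Remark 3.4.** Lemma 2.1 is needed only to cover every barrier in (A3) and every increasing $\eta$.

Suppose that $L\in L^2(0,T;W^{1,2}(D))$, and fix $t$ and $A\in\mathcal F_t$. By (3.4), the deterministic function $y(s)=e^{-ns}E[1_A(L-u^n)(s)]$ satisfies $-y'\le\frac12\Delta y$ on $(t,T)$. It is nonpositive at time $T$ and on $\partial D$. The classical weak maximum principle gives $y(t)\le0$ for every $A$, that is, $u^n(t)\ge L(t)$.

If one also takes Itô's formula for the reflected equation for granted, as in [ØSZ, (3.58)], then uniqueness is the computation of Lemma 3.2 with $G_1=G_2=0$. Under these conventions Lemma 2.1 can be omitted altogether.

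**Remark 3.5.** In [ØSZ], $L$ is differentiable in $t$ and twice differentiable in $x$, with $L'$ and $\Delta L$ square integrable. Read classically, this implies (A3).

In time, an everywhere differentiable function with integrable derivative is the integral of that derivative [Ru, Theorem 7.21]. In space, $L(T)$ is continuous, and the divergence theorem holds on cubes for everywhere differentiable vector fields with integrable divergence [M]. Applying it to $\varphi\nabla L(t)$, for $\varphi\in C_c^\infty(D)$ and a.e. $t$, shows that the classical and distributional Laplacians agree.
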